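\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Ne}{{N_\mathrm{e}}}

\title{Acceleration with Bounded Privacy Loss:\\Momentum Fails, Local Training Succeeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth, strongly convex costs, the privacy loss of the model returned by noisy gradient descent stays bounded however long training lasts. We ask whether this property survives acceleration, which in federated learning can be obtained by \textit{(i)} momentum or \textit{(ii)} local training.
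For \textit{(i)} the answer is no. For every tuning of Nesterov-type momentum that beats gradient descent by more than an absolute constant factor, the worst-case privacy loss of the final model is unbounded. As the speed-up grows, this loss approaches that of publishing every iterate. The hard costs are analytic, and training starts at their minimizer. The same construction shows that noisy Nesterov iterations can need time exponential in the dimension to mix on a strongly convex cost.
For \textit{(ii)} the answer is yes. With condition number $\kappa$, a variant of Fed-PLT with order $\sqrt\kappa$ noisy local epochs converges at the accelerated rate and has a privacy bound independent of the horizon and of the dimension. No linear method with bounded sensitivity attains this rate with a smaller order of epochs.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, privacy amplification by iteration, momentum, local training
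\end{IEEEkeywords}

\section{Introduction}
In federated learning, agents train a common model by exchanging messages with a coordinator. Two concerns shape the design of such algorithms. The trained model may disclose the agents' records, and each round of communication is costly.

The usual remedy for the first concern is to add Gaussian noise to the gradients. Composition theorems then give a privacy loss that grows with the number of iterations. When only the final model is published, much more is true for gradient descent: on smooth, strongly convex costs the loss stays below a constant that depends on neither the horizon nor the dimension \cite{chourasia,ye,altschuler}. This is the strongest form of \textit{privacy amplification by iteration} \cite{feldman}.

For the second concern there are two remedies. Gradient descent needs order $\kappa$ rounds to halve the error, where $\kappa$ is the condition number. \textit{Momentum} reduces this to order $\sqrt\kappa$ \cite{nesterov}, which is optimal under a standard structural assumption \cite{arjevani}. \textit{Local training} reaches the same order \cite{proxskip,grudzien}, but spends many gradients per round where momentum spends one. Judged by worst-case convergence alone, local training therefore offers no advantage.

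Bastianello, Liu and Johansson \cite{fedplt} proposed that its advantage lies in privacy. Their algorithm Fed-PLT combines local training with a privacy bound that saturates over time. This leaves open whether momentum could offer the same guarantee, and whether the guarantee is compatible with acceleration at all. We answer both questions, with the following contributions:
\begin{enumerate}
\item Our main result is that Nesterov-type momentum eliminates privacy amplification by iteration (Proposition~\ref{pr:main} and Corollary~\ref{cor:main}). It covers every step-size and momentum value that give a large enough constant speed-up, including the standard tunings of Nesterov's method and of the triple momentum method for large $\kappa$. The composition bound is then asymptotically tight for the last iterate, constant included.
\item We show that the same noisy iterations can remember their initial state for a time exponential in the dimension, although the cost is smooth and strongly convex (Proposition~\ref{pr:mixing}).
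\item We give a variant of Fed-PLT for composite problems that halves the error in $O(\sqrt\kappa)$ rounds and has bounded privacy loss (Propositions~\ref{pr:convergence} and~\ref{pr:privacy}). Thus two methods with the same round complexity behave in opposite ways with respect to privacy.
\item We prove that every linear method with this rate and with sensitivity bounded over time needs $\Omega(\sqrt\kappa)$ epochs per round (Proposition~\ref{pr:epochs}).
\end{enumerate}

\subsection{Related works}
Amplification by iteration was introduced in \cite{feldman}. Bounds that converge over time were obtained in \cite{chourasia,ye,altschuler} and sharpened in \cite{bok}; see \cite{watkins} for a recent comparison with objective perturbation. These results treat gradient steps without momentum. The negative results of \cite{annamalai,cebere} use non-convex losses. To our knowledge, the behavior of accelerated methods on smooth, strongly convex costs was not known.

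The closest negative result is that of Attia and Koren \cite{attia}, who show that Nesterov's method can amplify a perturbation exponentially on smooth convex costs. A related gap between stability and incremental stability is known in control theory \cite{kulkarni}. Instability alone does not settle the privacy question, because it amplifies the protective noise together with the perturbation. Moreover, under strong convexity the noiseless trajectories converge, so their instability is transient. The effect we exhibit is sustained by the noise itself. It also differs from the deterministic cycles of the heavy-ball method \cite{lessard,goujaud}, which Nesterov's method does not have.

Several results suggest that noisy momentum should behave well. Its variance on strongly convex costs is bounded \cite{mohammadi}. Its law converges at the accelerated rate on quadratics, and on general costs under further conditions on the noise \cite{can}. The underdamped Langevin diffusion converges at the accelerated rate in $L^2$ \cite{cao}. Proposition~\ref{pr:mixing} shows that fast convergence in law nevertheless fails for the noisy Nesterov iteration. Our construction uses the known fact that Nesterov's damping grows with the curvature \cite{shi}. It borrows from physics the ideas of linear response \cite{kubo} and of drawing work from resonant modes at different temperatures \cite{scovil}.

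We turn to local training. Accelerated round complexity is known for ProxSkip \cite{proxskip} and 5GCS \cite{grudzien}, without privacy analysis. FedSplit \cite{fedsplit} and Fed-PLT \cite{fedplt} are based on the Peaceman--Rachford splitting, and we take the architecture and the warm start of our algorithm from the latter. We do not use the privacy bound of \cite{fedplt}, whose proof treats the agents' states as independent although the coordinator couples them. Our privacy proof combines a stability estimate in the spirit of \cite{hardt} with the Gaussian mechanism. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[!ht]
\centering
\caption{Noisy methods on smooth, strongly convex costs.}
\label{tab:comparison}
\begin{tabular}{lccc}
\hline
Method & epochs per round & rounds to halve the error & privacy loss of the final model\\
\hline
Gradient descent & $1$ & $O(\kappa)$ & bounded \cite{chourasia,altschuler}\\
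Nesterov, triple momentum & $1$ & $O(\sqrt\kappa)$ & \textbf{unbounded} [this work]\\
Algorithm~\ref{alg:local} & $O(\sqrt\kappa)$ & $O(\sqrt\kappa)$ & \textbf{bounded} [this work]\\
\hline
\end{tabular}
\end{table}

\paragraph*{Notation}
$\F(\R^n)$ is the class of $\mu$-strongly convex and $L$-smooth functions, and $\kappa=L/\mu$. The first coordinate of $x$ is $[x]_1$, and $\Phi$ is the standard normal distribution function. We write $X_K=O_P(c_K)$ when $X_K/c_K$ is bounded in probability.

\section{Preliminaries}

\subsection{Operator theory}
We use two standard facts \cite{nesterov,bauschke}. If $f\in\F(\R^n)$, then $x\mapsto x-\nabla f(x)/L$ is $(1-1/\kappa)$-Lipschitz. If $h$ is convex, closed and proper, then its proximal operator is firmly nonexpansive:
\[
\norm{\prox_h(z)-\prox_h(z')}^2\le\langle \prox_h(z)-\prox_h(z'),z-z'\rangle .
\]

\subsection{Differential privacy}
\begin{definition}[Privacy notions]
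Let $P,P'$ denote the output laws of an algorithm on two neighboring inputs. The algorithm is $(\varepsilon,\delta)$-differentially private (DP) if always $P(\mathcal O)\le e^\varepsilon P'(\mathcal O)+\delta$ for all events $\mathcal O$. It is $(\lambda,\varepsilon)$-R\'enyi differentially private (RDP) if the R\'enyi divergence of order $\lambda>1$ always satisfies $\mathrm D_\lambda(P\|P')\le\varepsilon$.
\end{definition}

Two Gaussians with covariance $s^2I$ and means at distance $d$ have divergence $\lambda d^2/(2s^2)$ \cite{mironov}.

\begin{lemma}[Gaussian composition \cite{dong}]\label{lem:composition}
Suppose $K$ adaptively chosen queries of Euclidean sensitivity $d$ are answered with independent $\mathcal N(0,s^2I)$ noise. With $M=d\sqrt K/s$, the list of answers is $(\varepsilon,\delta^{\mathrm G}_M(\varepsilon))$-DP for every $\varepsilon\ge0$, where
\[
\delta^{\mathrm G}_M(\varepsilon)=\sup_{u\in\R}\{\Phi(M-u)-e^\varepsilon\Phi(-u)\}.
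\]
\end{lemma}

\section{Problem Formulation}

\subsection{Problem}
A coordinator and $N$ agents seek the minimizer $\bar x$ of
\[
\sum_{i=1}^N f_i(x)+h(x),\qquad x\in\R^n,
\]
where $f_i$ is the empirical risk of agent $i$ and $h$ is a public regularizer.

\begin{assumption}\label{as:costs}
Each $f_i$ belongs to $\F(\R^n)$ with $\kappa\ge4$, and $h$ is convex, closed and proper.
\end{assumption}

Two instances satisfying Assumption~\ref{as:costs} are \textit{neighbors} if they differ in the cost of one agent $i$ only, and
\[
\norm{\nabla f_i(x)-\nabla f_i'(x)}\le\Delta\qquad\forall x\in\R^n .
\]
This is the sensitivity condition of \cite{chourasia,fedplt}. Our negative results use the simplest such pair, $f_i'(x)=f_i(x)+\Delta[x]_1$. It arises from the loss $\ell(x;\xi)=f_i(x)+\xi[x]_1$ when one of $q$ records changes from $\xi=0$ to $\xi=q\Delta$.

Every gradient that an agent evaluates is perturbed by fresh $\mathcal N(0,\sigma^2I)$ noise, $\sigma>0$. All agents take part in every round. Messages are hidden from the adversary, who sees only the model obtained after $K$ rounds. We allow further $\mathcal N(0,\tau^2I)$ noise, $\tau\ge0$, to be added at release.

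\subsection{Design objectives}
We look for an algorithm with two properties:
\begin{enumerate}
\item[(i)] \textit{Acceleration}: up to the noise floor, the error decays like $(1-\Omega(1/\sqrt\kappa))^K$.
\item[(ii)] \textit{Bounded privacy loss}: one nontrivial privacy guarantee holds for all $K$, all $n$ and all neighbors.
\end{enumerate}
Noisy gradient descent has (ii) but not (i).

\section{Algorithm Design}

\subsection{Momentum}
Let $h=0$. The coordinator starts from $x_{-1}=x_0=0$ and iterates
\begin{equation}\label{eq:momentum}
\begin{split}
y_k&=x_k+\nu(x_k-x_{k-1}),\\
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\frac\alpha N\sum_{i=1}^N\big(\nabla f_i(y_k)+\xi_{i,k}\big),
\end{split}
\end{equation}
with $\xi_{i,k}\sim\mathcal N(0,\sigma^2I)$. It releases $\hat x_K=x_K+\mathcal N(0,\tau^2I)$.

Let $r_0$ be the spectral radius of the noiseless iteration when every cost is $\mu\norm x^2/2$. We call
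\[
S=\kappa(1-r_0)
\]
the \textit{speed-up}. Gradient descent with step $1/L$ has $S=1$. Any tuning that converges with factor $1-\gamma$ on all of $\F$ has $S\ge\gamma\kappa$.

\begin{assumption}[Nesterov-type momentum]\label{as:momentum}
The parameters satisfy $0<\alpha\le2/L$ and $1/4\le\nu\le1$.
\end{assumption}

Nesterov's method has $\alpha=1/L$ and $\beta=\nu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The triple momentum method \cite{vanscoy} has $\alpha<2/L$ and $\nu\to1/2$ as $\kappa\to\infty$. For large $\kappa$ both satisfy Assumption~\ref{as:momentum}, with $S=\sqrt\kappa$.

\subsection{Local training}
Algorithm~\ref{alg:local} follows Fed-PLT \cite{fedplt} with two changes. The quadratic penalty is treated implicitly in each local step. More importantly, the auxiliary variable is updated with a weighted \textit{average} of the local iterates instead of the last one. Noisy local steps never settle at a proximal point, and the average lets us compare two runs without assuming that they do.

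\begin{algorithm}[!ht]
\caption{Fed-PLT with averaged local iterates}
\label{alg:local}
\begin{algorithmic}[1]
\Require Initial $x_{i,0},z_{i,0}$, independent of the data, and the number of epochs $\Ne$. Set $\eta=1/\sqrt\kappa$, $\rho=1/\sqrt{\mu L}$, $q=1-\eta^2/2$, $Q=\sum_{\ell=1}^{\Ne}q^{\Ne-\ell}$.
\For{$k=0,\dots,K-1$}
\State the coordinator broadcasts $y_{k+1}=\prox_{\rho h/N}\big(\frac1N\sum_iz_{i,k}\big)$
\For{each agent $i$}
\State $w^0=x_{i,k}$, \ $v_i=2y_{k+1}-z_{i,k}$
\For{$\ell=0,\dots,\Ne-1$}
\State $w^{\ell+1}=\frac1{1+\eta}\big(w^\ell-\frac1L(\nabla f_i(w^\ell)+\xi_{i,k}^\ell)+\eta v_i\big)$, \ $\xi_{i,k}^\ell\sim\mathcal N(0,\sigma^2I)$
\EndFor
\State $x_{i,k+1}=w^{\Ne}$
\State send $z_{i,k+1}=\frac2Q\sum_{\ell=1}^{\Ne}q^{\Ne-\ell}w^\ell-v_i$
\EndFor
\EndFor
\Ensure $\hat x_{i,K}=x_{i,K}+\mathcal N(0,\tau^2I)$, independently for $i=1,\dots,N$
\end{algorithmic}
\end{algorithm}

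\section{Convergence Analysis}\label{sec:convergence}
The standard tunings of \eqref{eq:momentum} are known to meet objective (i) \cite{nesterov,vanscoy,mohammadi}. We show that Algorithm~\ref{alg:local} does too. Put $\bar z_i=\bar x-\rho\nabla f_i(\bar x)$.

\begin{proposition}[Convergence]\label{pr:convergence}
Under Assumption~\ref{as:costs}, Algorithm~\ref{alg:local} with $1\le\Ne\le2\sqrt\kappa$ satisfies
\[
\frac1N\sum_{i=1}^N\E\norm{x_{i,K}-\bar x}^2\le\Big(1-\frac{\Ne}{4\kappa}\Big)^KD_0+\frac{6n\sigma^2}{\mu L},
\]
where $D_0=\frac1N\sum_i\big(\norm{x_{i,0}-\bar x}^2+\frac43\norm{z_{i,0}-\bar z_i}^2\big)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:convergence}.
\end{proof}

With $\Ne=\lceil\sqrt\kappa\rceil$ the factor per round is at most $1-1/(4\sqrt\kappa)$. No similarity between the local costs is needed, and convergence is exact in the absence of noise.

\section{Privacy Analysis}\label{sec:privacy}

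\subsection{Momentum}
By Lemma~\ref{lem:composition}, the \textit{whole trajectory} of \eqref{eq:momentum} is at least as private as one draw from $\mathcal N(0,1)$ versus $\mathcal N(M,1)$, where
\[
M=\frac{\Delta\sqrt K}{\sigma\sqrt N}.
\]
Our main result says that one coordinate of the \textit{final model} can reproduce this draw.

\begin{proposition}[No amplification by iteration under momentum]\label{pr:main}
There are absolute constants $S_0,C_0$ with the following property. Let \eqref{eq:momentum} satisfy Assumption~\ref{as:momentum} and $S\ge S_0$, and fix $N\ge1$, $\sigma>0$, $\tau\ge0$. Then there is a number $s$, and for each $K$ an analytic $f\in\F(\R^n)$ with $n=3K^6+1$ and minimizer $0$, such that for the costs
\[
f_1(x)=f(x)+\theta[x]_1,\qquad f_2=\dots=f_N=f,
\]
the released model satisfies
\begin{equation}\label{eq:main}
\frac{s}{\sqrt K}\,[\hat x_K]_1=\frac{\theta\sqrt K}{\sigma\sqrt N}+Z+E_K+E_K'.
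\end{equation}
Here $Z\sim\mathcal N(0,1)$, $\E[E_K^2]\le C_0/S$, and $E_K'\to0$ in probability as $K\to\infty$, uniformly for $\theta$ in bounded sets.
\end{proposition}
\begin{proof}
See Appendices~\ref{app:cost}--\ref{app:main}.
\end{proof}

Let $\delta_K(\varepsilon)$ be the least $\delta$ for which $\hat x_K$ is $(\varepsilon,\delta)$-DP in every dimension.

\begin{corollary}[Composition is tight]\label{cor:main}
Under the hypotheses of Proposition~\ref{pr:main}, the following hold for every $\varepsilon\ge0$.
\begin{enumerate}
\item[(a)] For any fixed $\Delta>0$, $\delta_K(\varepsilon)\to1$ as $K\to\infty$. In particular, no finite RDP bound holds for all $K$ and $n$.
\item[(b)] If $\Delta$ is scaled with $K$ so that $M$ is fixed, then
\[
\delta^{\mathrm G}_M(\varepsilon)-2(1+e^\varepsilon)\Big(\frac{C_0}S\Big)^{1/3}\le\liminf_{K\to\infty}\delta_K(\varepsilon)\le\sup_K\delta_K(\varepsilon)\le\delta^{\mathrm G}_M(\varepsilon).
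\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollary}.
\end{proof}

For Nesterov's method $S=\sqrt\kappa$, so the gap in (b) vanishes as $\kappa\to\infty$.

The idea of the proof is as follows. Take $\alpha=\sigma=N=1$. A coordinate of curvature $a$, with $1-\beta\ll a\ll1$, oscillates at frequency about $\sqrt a$ and is damped at rate about $\nu a/2$. All coordinates receive the same noise, so softer ones hold more energy. We couple many triples of coordinates, with frequencies close to the ratio $1:1:2$, to the coordinate $[x]_1$. Their average reaction to a displacement of $[x]_1$ acts as a negative curvature. If all coordinates held equal energy, convexity would keep this reaction below the true curvature. Near the resonance, the energy imbalance lets it exceed that limit by a factor of order $1/\sqrt a$. We can therefore cancel the curvature along $[x]_1$ exactly while $f$ remains strongly convex. That coordinate then adds up the data-dependent gradients of all rounds.

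A small change in the cost turns the flat direction into a double well.

\begin{proposition}[Exponentially slow mixing]\label{pr:mixing}
Under the hypotheses of Proposition~\ref{pr:main}, there is $c>0$ such that the following holds for all large $n$. There are $f\in\F(\R^n)$ with minimizer $0$, and two initial states $(x_0,x_{-1})$ of norm at most $\sqrt n/c$, such that for $f_1=\dots=f_N=f$ the two laws of $x_k$ are at total variation distance at least $1-e^{-cn}$ for all $k\le e^{cn}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mixing}.
\end{proof}

\subsection{Local training}
The \textit{pathwise sensitivity} of an algorithm is the supremum of the distance between its outputs on two neighbors, when both runs use the same, arbitrary, values of the noise.

\begin{proposition}[Bounded privacy loss]\label{pr:privacy}
Under Assumption~\ref{as:costs} and for $1\le\Ne\le2\sqrt\kappa$, the vector $(x_{1,K},\dots,x_{N,K})$ of Algorithm~\ref{alg:local} has pathwise sensitivity at most $\sqrt{11}\,\Delta/\mu$. For all $K$, $n$ and $\lambda>1$, the joint release of all $\hat x_{i,K}$ is $(\lambda,\varepsilon)$-RDP with
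\[
\varepsilon=\frac{11\,\lambda\Delta^2}{2\mu^2\big(\tau^2+\sigma^2/(4L^2)\big)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

Algorithm~\ref{alg:local} therefore meets both objectives, even with $\tau=0$. The choice $\tau^2=\sigma^2/(\mu L)$ keeps the order of the noise floor in Proposition~\ref{pr:convergence} and gives $\varepsilon\le6\lambda\kappa\Delta^2/\sigma^2$.

We next show that the number of epochs cannot be reduced. Let $h=0$. A \textit{linear method} with $T$ epochs lets each agent evaluate one noisy gradient per epoch. Each query point, and the output, is a fixed scalar linear combination of the noisy gradients of earlier epochs, from any agents. The coefficients may vary with time. Both \eqref{eq:momentum} and Algorithm~\ref{alg:local}, started at zero, are linear methods.

\begin{proposition}[Local epochs are necessary for bounded sensitivity]\label{pr:epochs}
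Consider a linear method with $T$ epochs in dimension one. Suppose that without noise its output is within $e^{-E}|\bar x|$ of $\bar x$ whenever all costs equal $a(x-\bar x)^2/2$ with $a\in[\mu,L]$. Then its pathwise sensitivity is at least
\[
\frac{\Delta}{NL}\Big(\exp\Big(E-\frac{8T}{\kappa-1}\Big)-1\Big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:epochs}.
\end{proof}

Take $T=K\Ne$ and let $K\to\infty$. A method with error $O(e^{-\gamma K})$ and bounded sensitivity must have $\gamma\le8\Ne/(\kappa-1)$. Algorithm~\ref{alg:local} matches this up to a constant for every $\Ne\le2\sqrt\kappa$.

\subsection{Discussion}
\subsubsection{Scope of the lower bounds}
Proposition~\ref{pr:main} concerns privacy itself, for the family \eqref{eq:momentum}. It does not cover the heavy-ball case $\nu=0$, which does not accelerate on $\F$ \cite{goujaud}, or other ways of injecting noise. Proposition~\ref{pr:epochs} covers all linear methods, but concerns sensitivity. Whether every accelerated method with one noisy gradient per round has unbounded privacy loss remains open. We have not optimized $S_0$ or the dimension $3K^6+1$.

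\subsubsection{Fixed horizons}
Momentum can still be used privately by fixing $K$ and calibrating the noise with Lemma~\ref{lem:composition}. Corollary~\ref{cor:main} says that for long runs and large speed-ups, an analysis based only on smoothness, strong convexity and sensitivity gains essentially nothing over that lemma.

\appendices

\section{Proofs of Section~\ref{sec:convergence}}

\subsection{An inequality for one round}
Consider two runs of Algorithm~\ref{alg:local}, possibly with different costs and noise, and write $\delta$ for the difference of their variables. For an agent, let $p^\ell$ be the difference of the vectors $w^\ell-(\nabla f_i(w^\ell)+\xi^\ell_{i,k})/L$.

\begin{lemma}\label{lem:round}
Let $1\le\Ne\le2\sqrt\kappa$. Suppose that in every epoch of agent $i$
\begin{equation}\label{eq:hyp}
\norm{p^\ell}^2\le q(1-\eta^2)\norm{\delta w^\ell}^2+B_i .
\end{equation}
Then
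\[
\sum_i\norm{\delta x_{i,K}}^2\le\Big(1-\frac\Ne{4\kappa}\Big)^K\sum_i\Big(\norm{\delta x_{i,0}}^2+\frac43\norm{\delta z_{i,0}}^2\Big)+\frac{16\kappa}3\sum_iB_i .
\]
If \eqref{eq:hyp} holds in expectation, so does the conclusion.
\end{lemma}
\begin{proof}
Put $w=\delta w^{\ell+1}$ and $v=\delta v_i$, so that $p^\ell=w-\eta(v-w)$. Using $4\langle w,v-w\rangle=\norm v^2-\norm{2w-v}^2$ and $\norm w^2+\norm{v-w}^2\ge\norm v^2/2$, we get
\begin{align*}
\norm{p^\ell}^2&=\norm w^2+\eta^2\norm{v-w}^2+\tfrac\eta2\big(\norm{2w-v}^2-\norm v^2\big)\\
&\ge(1-\eta^2)\norm w^2+\tfrac\eta2\big(\norm{2w-v}^2-(1-\eta)\norm v^2\big).
\end{align*}
Combine this with \eqref{eq:hyp}, multiply by $2q^{\Ne-\ell-1}/(\eta Q)$ and sum over $\ell$. The terms in $\norm{\delta w^\ell}^2$ telescope. Since $\delta z_{i,k+1}$ is the weighted average of the vectors $2\delta w^{\ell+1}-v$, Jensen's inequality gives
\[
A\norm{\delta x_{i,k+1}}^2+\norm{\delta z_{i,k+1}}^2\le q^{\Ne}A\norm{\delta x_{i,k}}^2+(1-\eta)\norm{\delta v_i}^2+\frac{2B_i}\eta ,
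\]
with $A=2(1-\eta^2)/(\eta Q)$. By firm nonexpansiveness,
\[
\sum_i\norm{\delta v_i}^2=\sum_i\norm{\delta z_{i,k}}^2+4N\Big\langle\delta y_{k+1},\,\delta y_{k+1}-\frac1N\sum_i\delta z_{i,k}\Big\rangle\le\sum_i\norm{\delta z_{i,k}}^2 .
\]
Since $\Ne\eta^2/2\le\eta\le1/2$, both $q^{\Ne}$ and $1-\eta$ are at most $1-\Ne/(4\kappa)$. Hence $\mathcal L_k=\sum_i(A\norm{\delta x_{i,k}}^2+\norm{\delta z_{i,k}}^2)$ satisfies
\[
\mathcal L_K\le\Big(1-\frac\Ne{4\kappa}\Big)^K\mathcal L_0+\frac{8\kappa}{\eta\Ne}\sum_iB_i .
\]
Divide by $A$ and use $1/A\le2\eta\Ne/3\le4/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:convergence}}\label{app:convergence}
Optimality of $\bar x$ gives $\prox_{\rho h/N}(\frac1N\sum_i\bar z_i)=\bar x$. At the state $(\bar x,\bar z_i)_i$ we thus have $v_i=\bar x+\rho\nabla f_i(\bar x)$. Since $\eta\rho=1/L$, the noiseless local steps stay at $\bar x$, and the state is a fixed point. Take it as the second run. The noise is centered and independent of the past, so
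\[
\E\norm{p^\ell}^2\le(1-\eta^2)^2\,\E\norm{\delta w^\ell}^2+n\sigma^2/L^2 .
\]
As $1-\eta^2\le q$, Lemma~\ref{lem:round} applies with $B_i=n\sigma^2/L^2$. \qed

\section{Proofs of Section~\ref{sec:privacy}}

\subsection{The hard cost}\label{app:cost}
\textit{1) Normalization.} Let $\bar\sigma=\sigma/\sqrt N$. Replace $x$ by $x/(\alpha\bar\sigma)$ and $f$ by $f(\alpha\bar\sigma\,\cdot)/(\alpha\bar\sigma^2)$. For the costs of Proposition~\ref{pr:main}, iteration \eqref{eq:momentum} becomes
\begin{equation}\label{eq:normalized}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\nabla f(y_k)-\bar\theta\mathbf e_1-\xi_k,
\end{equation}
where $\xi_k\sim\mathcal N(0,I)$, $\bar\theta=\theta/(\sigma\sqrt N)$ and $\mathbf e_1$ is the first basis vector. The Hessian of $f$ must now lie between $a_0:=\alpha\mu$ and $\alpha L$.

We choose three absolute constants in this order: a small $\vartheta$, a small $\epsilon\le1/4$, and a large $S_0\ge4/\epsilon^2$. In this subsection the constants in $O(\cdot)$ are absolute, and until Lemma~\ref{lem:resonance} is proved they do not depend on these three.

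Let $b=1-\beta$. On a coordinate of curvature $a'$ the characteristic polynomial of \eqref{eq:normalized} is
\[
\pi_{a'}(z)=(z-1)(z-\beta)+a'\big((1+\nu)z-\nu\big).
\]
The roots $z_1,z_2$ of $\pi_{a_0}$ have modulus at most $1-S/\kappa$. Their product is $1-b-\nu a_0$, and $a_0\le2/\kappa$, so $b\ge(S-2)/\kappa\ge S/(2\kappa)$. Also
\[
\frac b{a_0}\le\frac{\pi'_{a_0}(1)}{\pi_{a_0}(1)}=\frac1{1-z_1}+\frac1{1-z_2}\le\frac{2\kappa}S ,
\]
so $b\le2\alpha L/S$. With $a:=\epsilon\alpha L/2$ these bounds give
\begin{equation}\label{eq:regime}
a\le\epsilon,\qquad 0<b\le\epsilon a,\qquad a_0\le\frac{4ab}{\epsilon S}\le\epsilon ab .
\end{equation}

\textit{2) One oscillator.} Let $a'\in[a,5a]$. We have $\pi_{a'}(1-t)=t^2-(b+(1+\nu)a')t+a'$ and $\pi_{a'}(0)=1-b-\nu a'$. So the roots are $e^{-\Gamma\pm\mathrm i\omega}$, with
\begin{equation}\label{eq:roots}
\omega=\sqrt{a'}\,(1+O(a)),\qquad\Gamma=\tfrac12\nu a'(1+O(\epsilon)).
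\end{equation}
Suppose a sequence $p_l$ is added to the gradient of this coordinate, which starts at rest. Its query point at time $k$ is then $-\sum_{l<k}G(k-l)p_l$, where $G$ is the impulse response of $((1+\nu)z-\nu)/\pi_{a'}(z)$. For $k\ge1$,
\begin{equation}\label{eq:G}
G(k)=e^{-\Gamma k}\,\frac{(1+\nu)e^{\Gamma}\sin k\omega-\nu e^{2\Gamma}\sin(k-1)\omega}{\sin\omega}=\frac{e^{-\Gamma k}}\omega\big(\sin k\omega+O(\omega)\big).
\end{equation}
Under unit white noise, the stationary autocovariance of the query point is, for $k\ge0$,
\begin{equation}\label{eq:C}
\sum_{l\ge1}G(l)G(l+k)=\frac{e^{-\Gamma k}}{4\Gamma\omega^2}\big(\cos k\omega+O(\omega)\big).
\end{equation}
To see this, insert \eqref{eq:G} and write $2\sin l\omega\,\sin(l+k)\omega=\cos k\omega-\cos(2l+k)\omega$. Then use $\sum_{l\ge1}e^{-2\Gamma l}=1/(2\Gamma)+O(1)$, $|\sum_{l\ge1}e^{(-2\Gamma+2\mathrm i\omega)l}|=O(1/\omega)$, and the fact that $\Gamma$ is of order $\omega^2$.

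Let $V$ be the value of \eqref{eq:C} at $k=0$, and let $\varrho(k)\in[-1,1]$ be \eqref{eq:C} divided by $V$. Then
\begin{equation}\label{eq:ratios}
\varrho(k)=e^{-\Gamma k}(\cos k\omega+O(\omega)),\qquad \frac{G(k)}V=4\Gamma\omega\,e^{-\Gamma k}(\sin k\omega+O(\omega)).
\end{equation}

\textit{3) A resonant triple.} From now on $i\in\{1,2,3\}$ indexes three oscillators. Take $a_1=a_2=a$. By \eqref{eq:roots} and continuity we can choose $a_3\in[3a,5a]$ with
\[
\omega_3=2\omega_1+\Omega,\qquad\Omega:=3\nu a .
\]
Then $a_3=4a(1+O(\sqrt\epsilon))$. Consequently
\begin{equation}\label{eq:triple}
\Gamma_3\omega_3=8\Gamma_1\omega_1(1+O(\sqrt\epsilon)),\qquad\bar\Gamma:=\Gamma_1+\Gamma_2+\Gamma_3=\Omega(1+O(\sqrt\epsilon)).
\end{equation}
Define
\[
t_i=\sqrt{\vartheta/V_i},\qquad\varphi(u)=\prod_{i=1}^3\sin(t_iu_i),\qquad B=\sum_{i=1}^3\frac{t_i^2}{a_i}.
\]
Let $\bar Y(k)\in\R^3$ be the stationary Gaussian process of query points of the three oscillators under independent unit noise. Put
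\[
R(k)=\sum_{i=1}^3G_i(k)\,\E\big[\partial_i\varphi(\bar Y(k))\,\partial_i\varphi(\bar Y(0))\big],\qquad\chi=\sum_{k\ge1}R(k).
\]

\begin{lemma}[Resonance]\label{lem:resonance}
For suitable absolute $\vartheta,\epsilon$ we have $|R(k)|=O(a^{3/2}e^{-\bar\Gamma k})$, $\chi\ge16B$ and $1/\chi=O(a^{-1/2})$.
\end{lemma}
\begin{proof}
For centered, jointly Gaussian $X,X'$ with variances $v,v'$ and covariance $c$,
\begin{equation}\label{eq:trig}
\E[\sin X\sin X']=e^{-(v+v')/2}\sinh c,\qquad\E[\cos X\cos X']=e^{-(v+v')/2}\cosh c .
\end{equation}
Hence
\[
R(k)=\vartheta e^{-3\vartheta}\sum_i\frac{G_i(k)}{V_i}\cosh(\vartheta\varrho_i(k))\prod_{i'\ne i}\sinh(\vartheta\varrho_{i'}(k)).
\]
By \eqref{eq:ratios} and \eqref{eq:triple}, this equals
\[
4\vartheta^3e^{-3\vartheta}\Gamma_1\omega_1\,e^{-\bar\Gamma k}\big(\Theta(k)+O(\vartheta^2+\sqrt\epsilon)\big),
\]
where
\begin{align*}
\Theta(k)&=2\sin k\omega_1\cos k\omega_1\cos k\omega_3+8\sin k\omega_3\cos^2k\omega_1\\
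&=\tfrac32\sin k\Omega+4\sin k\omega_3+\tfrac52\sin k(2\omega_1+\omega_3).
\end{align*}
This gives the bound on $|R(k)|$. Comparison with an integral and \eqref{eq:triple} give
\[
\sum_{k\ge1}e^{-\bar\Gamma k}\sin k\Omega=\frac{\Omega}{\Omega^2+\bar\Gamma^2}+O(1)=\frac{1+O(\sqrt\epsilon)}{2\bar\Gamma}.
\]
The other two sines have frequency of order $\sqrt a$, so their geometric sums are $O(a^{-1/2})=O(\sqrt\epsilon/\bar\Gamma)$. Since $\Gamma_1/\bar\Gamma=1/6+O(\sqrt\epsilon)$, we obtain
\[
\chi=\vartheta^3e^{-3\vartheta}\sqrt a\,\big(\tfrac12+O(\vartheta^2+\sqrt\epsilon)\big).
\]
Fix $\vartheta$ so that the last factor is at least $1/4$ for all small $\epsilon$. By \eqref{eq:C}, $B=O(a)=O(\sqrt\epsilon\sqrt a)$. Thus $\chi\ge16B$ once $\epsilon$ is small.
\end{proof}

\textit{4) The cost.} For an integer $m\ge1$ write points of $\R^{3m+1}$ as $(w,u_1,\dots,u_m)$, with $w\in\R$ and $u_j\in\R^3$. Set
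\[
g=\sqrt{4a_0/\chi},\qquad t_0=4Bg/\sqrt m,
\]
and define
\begin{equation}\label{eq:cost}
f(w,u)=2a_0w^2+\frac12\sum_{j=1}^m\sum_{i=1}^3a_iu_{j,i}^2+\frac{\sin(t_0w)}{4B}\sum_{j=1}^m\varphi(u_j).
\end{equation}
The second derivative of the last term in a direction $(v_0,v)$ is at most, in absolute value,
\[
\frac1{4B}\sum_j\Big(t_0|v_0|+\sum_it_i|v_{j,i}|\Big)^2\le8Bg^2v_0^2+\frac12\sum_{j,i}a_iv_{j,i}^2\le2a_0v_0^2+\frac12\sum_{j,i}a_iv_{j,i}^2 .
\]
We used Cauchy--Schwarz and $\chi\ge16B$. So the Hessian of $f$ lies between $1/2$ and $3/2$ times that of its quadratic part. By \eqref{eq:regime} and $8a\le\alpha L$,
\begin{equation}\label{eq:hessian}
2a_0I\preceq\nabla^2f\preceq(\alpha L-a_0)I .
\end{equation}
Thus $f$ is admissible. It is analytic and $\nabla f(0)=0$.

\subsection{Dynamics of the first coordinate}\label{app:dynamics}
From here on, $C<\infty$ and $r\in(0,1)$ denote constants that may change from line to line. They may depend on the method, on $N,\sigma,\tau$ and on a bound for $|\theta|$, but not on $m$, $k$ or $K$. The notation $O(\cdot)$ still hides absolute constants only.

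Write the query point as $y_k=(w_k,u_1(k),\dots,u_m(k))$. Let $Y_j(k)$ be the query points that block $j$ would have, with the same noise and starting at rest, if the last term of \eqref{eq:cost} were absent. The processes $Y_j$ are i.i.d., centered and Gaussian. With $G=\mathrm{diag}(G_1,G_2,G_3)$, define for $0\le l<k$
\begin{gather*}
X_k=\frac1{\sqrt m}\sum_j\varphi(Y_j(k)),\qquad
\hat R(k,l)=\frac1m\sum_j\nabla\varphi(Y_j(k))^\top G(k-l)\nabla\varphi(Y_j(l)),\\
\Lambda_k=\sum_{l<k}\big|\hat R(k,l)-\E\hat R(k,l)\big| .
\end{gather*}
The summands of $\hat R(k,l)$ are i.i.d. and bounded by $Cr^{k-l}$, so
\begin{equation}\label{eq:Lambda}
\E\Lambda_k\le C/\sqrt m .
\end{equation}
The variables $X_k$ are centered. By \eqref{eq:trig}, $|\E[\sin X\sin X']|\le|c|$. By \eqref{eq:G} and \eqref{eq:C}, $t_i^2\sum_{p\ge1}|G_i(p)G_i(p+k)|=O(e^{-\Gamma_ik})$. Hence $|\E[X_kX_l]|=O(e^{-\bar\Gamma|k-l|})$. Lemma~\ref{lem:resonance} and \eqref{eq:regime} then give
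\begin{equation}\label{eq:variance}
\E\Big[\Big(\frac g{\sqrt K}\sum_{k<K}X_k\Big)^2\Big]=O\Big(\frac{g^2}a\Big)=O\Big(\frac{a_0}{a^{3/2}}\Big)=O\Big(\frac1S\Big).
\end{equation}

\begin{lemma}[Linear response]\label{lem:response}
Let $(w_k)_{k\ge0}$ be any real sequence, possibly dependent on the noise, and $W_k=\max_{l\le k}|w_l|$. Let the blocks $u_j$ start at rest and follow \eqref{eq:normalized} with these values of $w_k$. Then
\[
\partial_wf(y_k)=4a_0w_k-g^2\sum_{l=0}^{k-1}R(k-l)w_l+gX_k+e_k,
\]
where
\begin{equation}\label{eq:error}
|e_k|\le CW_k\big(kr^k+\Lambda_k+W_k/\sqrt m\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta_l=\sin(t_0w_l)/(4B)$. Then $|\zeta_l|\le g|w_l|/\sqrt m$ and $|\zeta_l-gw_l/\sqrt m|\le Cw_l^2/m$. By the definition of $G$,
\[
u_j(k)-Y_j(k)=-\sum_{l<k}\zeta_l\,G(k-l)\nabla\varphi(u_j(l)).
\]
The derivatives of $\varphi$ are bounded and $G$ is summable, so this vector has norm at most $CW_k/\sqrt m$. On the right-hand side we may therefore replace $u_j(l)$ by $Y_j(l)$, and $\zeta_l$ by $gw_l/\sqrt m$, with an error at most $CW_k^2/m$. Taylor's formula gives, up to an error of the same size,
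\[
\varphi(u_j(k))\approx\varphi(Y_j(k))-\frac g{\sqrt m}\sum_{l<k}w_l\,\nabla\varphi(Y_j(k))^\top G(k-l)\nabla\varphi(Y_j(l)).
\]
Now $\partial_wf(y_k)=4a_0w_k+\cos(t_0w_k)\frac g{\sqrt m}\sum_j\varphi(u_j(k))$. Since $|\varphi|\le1$, replacing the cosine by $1$ costs at most $CW_k^2/\sqrt m$. Summing over $j$ yields the claimed formula with $\hat R(k,l)$ in place of $R(k-l)$, and with error at most $CW_k^2/\sqrt m$.

The covariance matrix of $(Y_j(k),Y_j(l))$ differs from its stationary value by at most $Cr^l$. By \eqref{eq:trig}, $|\E\hat R(k,l)-R(k-l)|\le Cr^{k-l}r^l$. Thus $\sum_{l<k}|\hat R(k,l)-R(k-l)|\le Ckr^k+\Lambda_k$.
\end{proof}

Let $q_k=[x_k]_1$ and $d_k=q_k-q_{k-1}$, and extend $w_k$ and $d_k$ by zero to negative times. We chose $g$ so that $4a_0=g^2\sum_{p\ge1}R(p)$. Hence the restoring force depends on the increments of $w$ only:
\[
4a_0w_k-g^2\sum_{p\ge1}R(p)w_{k-p}=\sum_{p\ge0}J_p\,(w_{k-p}-w_{k-p-1}),\qquad J_p=g^2\sum_{l>p}R(l).
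\]
Moreover $w_k-w_{k-1}=(1+\nu)d_k-\nu d_{k-1}$. The first coordinate of \eqref{eq:normalized} therefore reads
\begin{equation}\label{eq:slow}
d_{k+1}=\sum_{p\ge0}A_pd_{k-p}-\big(\bar\theta+[\xi_k]_1+gX_k+e_k\big),
\end{equation}
where the generating functions are related by $A(z)=\beta-(1+\nu-\nu z)J(z)$. By Lemma~\ref{lem:resonance} and \eqref{eq:regime},
\[
\sum_p|J_p|\le g^2\sum_ll\,|R(l)|=O(a_0/a)=O(b/S).
\]
Fix $S_0$ so that this is at most $b/6$. Then $\sum_p|A_p|\le1-b/2$. The coefficients $A_p$ decay geometrically, so
\begin{equation}\label{eq:stable}
1-zA(z)\ \text{is analytic and nonzero on a disc of radius greater than }1,\quad\text{and}\quad A(1)<1 .
\end{equation}

\subsection{Proof of Proposition~\ref{pr:main}}\label{app:main}
Take $m=K^6$ and put $p_k=\bar\theta+[\xi_k]_1+gX_k$, so that $\E|p_k|\le C$. Let $H_l$ be the Taylor coefficients of $1/((1-z)(1-zA(z)))$. By \eqref{eq:stable}, $|H_l-H|\le Cr^l$, where $H=1/(1-A(1))>0$ does not depend on $K$. Solving \eqref{eq:slow} gives
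\begin{equation}\label{eq:solution}
q_k=-\sum_{l<k}H_{k-1-l}(p_l+e_l).
\end{equation}

\textit{1) The accumulated error is bounded.} Let $P_k=\sum_{l<k}|p_l|$ and $U_k=\sum_{l<k}|e_l|$. By \eqref{eq:solution}, $W_k\le C(P_k+U_k)$. As long as $k<K$ and $U_k\le K$, inequality \eqref{eq:error} gives
\[
U_{k+1}\le U_k+c_k(P_k+U_k),\qquad c_k=C\Big(kr^k+\Lambda_k+\frac{P_K+K}{K^3}\Big).
\]
Let $k^*$ be the first $k$ with $U_k>K$, or $K$ if that comes earlier. The discrete Gr\"onwall inequality yields
\[
U_{k^*}\le\exp\Big(\sum_{k<K}c_k\Big)\sum_{k<K}c_kP_k .
\]
By Markov's inequality and \eqref{eq:Lambda},
\[
P_K=O_P(K),\qquad\sum_{k<K}\Lambda_k=O_P(K^{-2}),\qquad\sum_{k<K}kr^kP_k=O_P(1).
\]
Both sums in the Gr\"onwall bound are therefore $O_P(1)$. With probability tending to one the bound is at most $K$, and then $k^*=K$. Hence $U_K=O_P(1)$.

\textit{2) The final model.} We also have $\E\sum_{l<K}r^{K-1-l}|p_l|\le C$. So \eqref{eq:solution} gives $-q_K/H=\sum_{l<K}p_l+O_P(1)$, that is,
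\[
-\frac{q_K}{H\sqrt K}=\bar\theta\sqrt K+\frac1{\sqrt K}\sum_{l<K}[\xi_l]_1+\frac g{\sqrt K}\sum_{l<K}X_l+O_P(K^{-1/2}).
\]
The second term is $Z$. The third is $E_K$, which is bounded in \eqref{eq:variance}. The release noise adds another $O_P(K^{-1/2})$. All estimates are uniform for bounded $\theta$. Undoing the normalization gives \eqref{eq:main} with $s=-1/(H\alpha\bar\sigma)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:corollary}
The instances with $\theta=\Delta$ and $\theta=0$ are neighbors. Let $\mathcal O_u$ be the event that the left-hand side of \eqref{eq:main} exceeds $u$.

In (a), $M\to\infty$ while the random terms of \eqref{eq:main} are $O_P(1)$. The probability of $\mathcal O_{M/2}$ thus tends to $1$ for $\theta=\Delta$ and to $0$ for $\theta=0$. By data processing, the R\'enyi divergences tend to infinity as well.

In (b), the upper bound is Lemma~\ref{lem:composition} with sensitivity $\Delta/N$ and noise level $\sigma/\sqrt N$. Let $t=(C_0/S)^{1/3}$, so that $\mathbb P(|E_K|>t)\le t$. Since $\Phi$ is $1$-Lipschitz, $\mathcal O_u$ has probability at least $\Phi(M-u)-2t-o(1)$ for $\theta=\Delta$, and at most $\Phi(-u)+2t+o(1)$ for $\theta=0$. Let $K\to\infty$ and take the supremum over $u$. \qed

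\subsection{Proof of Proposition~\ref{pr:mixing}}\label{app:mixing}
Let $m=\lfloor(n-1)/3\rfloor$ and $\theta=0$, and give any remaining coordinates a quadratic cost of curvature $a_0$. For $\gamma\ge0$ put
\[
\Psi_\gamma(z)=(1-z)(1-zA(z))+\gamma z(1+\nu-\nu z).
\]
By \eqref{eq:stable}, the only zero of $\Psi_0$ in some disc of radius greater than $1$ is a simple zero at $1$. For small $\gamma>0$ it moves to $1+H\gamma+o(\gamma)$, and by Rouch\'e's theorem no other zero enters the closed unit disc. Fix such a $\gamma\le a_0$. Then $1/\Psi_\gamma$ has summable Taylor coefficients.

Let $\bar w=\psi\sqrt m$, with $\psi\in(0,1)$ chosen below. Add to \eqref{eq:cost} an even function of $w$ whose derivative is $-\gamma w$ on $[0,\bar w/2]$ and $\gamma(w-\bar w)$ on $[\bar w/2,\infty)$. This derivative is $\gamma$-Lipschitz. By \eqref{eq:hessian} the new cost is admissible, and its minimizer is $0$.

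We first build a random initial state. Choose $k_0\ge1$ with $kr^k\le\psi$ for all $k\ge k_0$. Up to time $k_0$, hold $q_k=w_k=\bar w$ and let the other coordinates evolve from rest. From time $k_0$ on, run \eqref{eq:normalized} with the new cost. Call a time $k\ge k_0$ \textit{good} if
\[
|[\xi_k]_1|\le\psi^2\sqrt m,\qquad|X_k|\le\psi^2\sqrt m,\qquad\Lambda_k\le\psi .
\]
Changing one block changes $\Lambda_k$ by at most $C/m$. The Gaussian tail bound, Hoeffding's inequality, and McDiarmid's inequality with \eqref{eq:Lambda} show that, for large $m$, each time is good with probability at least $1-6e^{-c'm}$. Here $c'>0$ does not depend on $k$ or $m$.

Suppose that all times in $[k_0,k]$ are good and that $|w_l-\bar w|\le\bar w/2$ for $l\le k$. Repeat the derivation of \eqref{eq:slow}, now extending $w$ to negative times by $\bar w$. This changes the response term at time $l$ by at most $Cr^l\bar w$. For $k_0\le l\le k$ we get
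\[
d_{l+1}=\sum_{p\ge0}A_pd_{l-p}-\gamma(w_l-\bar w)-p_l',\qquad|p_l'|\le C\psi^2\sqrt m,
\]
with $C$ independent of $\psi$ and $k_0$. The sequence $q_l-\bar w$ vanishes up to time $k_0$. Up to time $k+1$ it is therefore the convolution of $p'$ with the coefficients of $-z/\Psi_\gamma(z)$. Hence $|q_{k+1}-\bar w|$ and $|w_{k+1}-\bar w|$ are at most $C\psi^2\sqrt m$. Fix $\psi$ so that this is at most $\bar w/2$. By induction, $q_k>0$ for as long as all times are good.

With probability at least $1-Ce^{-c'm/2}$, the first coordinate thus stays positive for $e^{c'm/2}$ steps. The state at time $k_0$ has second moment at most $Cn$, because each block is a stable linear system driven by Gaussian and bounded inputs. Its squared norm is at most $2Cn$ with probability at least $1/2$. So some deterministic state of this size has failure probability at most $2Ce^{-c'm/2}$.

Finally, the cost and the law of the noise are invariant under changing the signs of $w$ and of all $u_{j,1}$. From the reflected state, the first coordinate stays negative with the same probability. The sign of $[x_k]_1$ separates the two laws. \qed

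\subsection{Proof of Proposition~\ref{pr:privacy}}\label{app:privacy}
Run Algorithm~\ref{alg:local} on two neighbors with the same initial state and noise. For agents whose cost is unchanged, \eqref{eq:hyp} holds with $B_i=0$. For the remaining agent,
\[
\norm{p^\ell}^2\le\Big((1-\eta^2)\norm{\delta w^\ell}+\frac\Delta L\Big)^2\le\frac{(1-\eta^2)^2}q\norm{\delta w^\ell}^2+\frac{\Delta^2}{(1-q)L^2}.
\]
Since $1-\eta^2\le q^2$, \eqref{eq:hyp} holds with $B_i=2\kappa\Delta^2/L^2$. Lemma~\ref{lem:round} gives $\sum_i\norm{\delta x_{i,K}}^2\le32\Delta^2/(3\mu^2)\le11\Delta^2/\mu^2$.

Condition on all noise except that of the last epoch and of the release. The two outputs are then isotropic Gaussians with variance $\tau^2+\sigma^2/(L^2(1+\eta)^2)\ge\tau^2+\sigma^2/(4L^2)$. Their means are at distance at most $\sqrt{11}\Delta/\mu$, so the conditional divergence is at most $\varepsilon$. The conditioning variables have the same law in both runs. The joint divergence is therefore at most $\varepsilon$, and data processing concludes the proof. \qed

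\subsection{Proof of Proposition~\ref{pr:epochs}}\label{app:epochs}
Let $\Sigma$ be the pathwise sensitivity. We first remove repeated queries, going through the epochs in order. If a query has the same coefficients as an earlier query of the same agent, give it the same noise, delete it, and use the earlier noisy gradient in its place. This preserves the noiseless behavior and cannot increase $\Sigma$. The queries of each agent are now distinct linear forms in the noisy gradients.

For numbers $a_1,\dots,a_T$, let $P(a_1,\dots,a_T)$ be the output when every query $y$ of epoch $t$ is answered by $a_ty+1$. Queries of one epoch do not depend on each other, so $P$ is affine in each $a_t$. It does not depend on $a_1$, because the first queries are zero.

Fix $(a_t)\in\{\mu,L\}^T$. Assign generic large values to the noisy gradients, so that each agent's query points are as far apart as we wish. Choose $f_i\in\F(\R)$ with $f_i''=a_t$ on a long interval around its query of epoch $t$, and choose the noise that produces the assigned values. Now add $\Delta x$ to every cost and keep the noise. If the intervals are long enough, the output changes by exactly $\Delta P(a_1,\dots,a_T)$. Changing one agent at a time shows that $|P|\le N\Sigma/\Delta$ on $\{\mu,L\}^T$.

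Let $p(a)=1+aP(a,\dots,a)$, so $p(0)=1$. The accuracy hypothesis with $\bar x=-1/a$ gives $|p|\le e^{-E}$ on $[\mu,L]$. For complex $z$ with $|z|=e^t$, $t\ge0$, set
\[
a(z)=\frac{L+\mu}2-\frac{L-\mu}4\Big(z+\frac1z\Big).
\]
Then $|a(z)-\mu|+|L-a(z)|=(L-\mu)\cosh t$ and $|a(z)|\le L\cosh t$. Interpolating $P$ between $\mu$ and $L$ in each of its $T-1$ variables gives
\[
|p(a(z))|\le\Big(1+\frac{NL\Sigma}\Delta\Big)(\cosh t)^T\le\Big(1+\frac{NL\Sigma}\Delta\Big)e^{Tt^2/2}.
\]
The unit circle is mapped onto $[\mu,L]$. Also $a(e^{t_*})=0$ when $\cosh t_*=1+2/(\kappa-1)$, which implies $t_*^2\le4/(\kappa-1)$. Hadamard's three-circles theorem with radii $1$, $e^{t_*}$ and $e^{2t_*}$ yields
\[
1=|p(0)|^2\le e^{-E}\Big(1+\frac{NL\Sigma}\Delta\Big)e^{8T/(\kappa-1)},
\]
which is the claim. \qed

\end{document}
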